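# Free Embeddings under Pairwise Losses: Effective Dimension and the Sample Complexity of the Optimal Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding methods assign a unit vector to every example and minimize a loss on pairwise inner products, so the number of fitted parameters grows with the sample. We determine how accurately the optimal training loss estimates the optimal population loss, with no assumption on how the loss varies between pairs. For dimension $m$ and losses of Hölder order $\alpha\in[1,2]$, the worst-case error from $n$ examples is

$$\min\bigl\{\sqrt{m/n},\ n^{-\alpha/(2\alpha+2)}\bigr\}$$

up to logarithmic factors, and no other estimator does better. In unrestricted dimension, the sample complexity is therefore $\widetilde\Theta(\varepsilon^{-4})$ for Lipschitz losses and $\widetilde\Theta(\varepsilon^{-3})$ for losses with a Lipschitz derivative. Convex losses need only $O(\varepsilon^{-2})$ examples. The upper bound compresses the best responses to an embedding. The lower bound uses the embedding as a memory whose bits are read through locally checkable certificates.

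## 1 Introduction and Related Work

Many representation-learning methods optimize one free vector per example. Node embeddings, multidimensional scaling, neighbor embeddings and kernel-matrix learning are of this kind, as is pairwise contrastive learning with an unrestricted encoder. Let $\nu$ be a distribution on a finite set $\mathcal X$ of arbitrary size. Each pair carries a loss $\ell_{xy}=\ell_{yx}\colon\mathbb R\to\mathbb R$, with $\ell_{xx}=0$. The risk of an embedding and the optimal risk are

$$
R(\nu,z)=\sum_{x,y}\nu(x)\nu(y)\,\ell_{xy}(\langle z_x,z_y\rangle),
\qquad
V_m(\nu)=\min_{z\colon\mathcal X\to S^{m-1}}R(\nu,z).
\tag{1}
$$

We write $m=\infty$ for unrestricted dimension, which is equivalent to $m=|\mathcal X|$.

If $\nu_n$ is the empirical measure of $n$ independent draws from $\nu$, then $V_m(\nu_n)$ is the optimal training loss. We ask how large $n$ must be for this number to be close to $V_m(\nu)$. Uniform convergence of $R(\nu_n,\cdot)$ gives no answer, because the vectors of unseen points are arbitrary.

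The case $m=1$ contains Max-Cut. For this and other problems with a fixed finite set of labels, the long-standing sample bound $\varepsilon^{-4}$ was recently improved to the optimal $\varepsilon^{-2}$. For vector labels of unrestricted dimension, Barak et al. (2011) proved that $\mathrm{poly}(1/\varepsilon)$ examples suffice, and the exponent was left undetermined. We determine it, together with its dependence on smoothness and dimension.

Let $\mathcal L_1$ be the class of 1-Lipschitz functions with $|\ell(0)|\le1$. For $1<\alpha\le2$, let $\mathcal L_\alpha$ consist of the differentiable $\ell\in\mathcal L_1$ with $|\ell'(u)-\ell'(v)|\le|u-v|^{\alpha-1}$. The answer is governed by the *effective dimension*

$$\kappa=\min\{m,\ n^{1/(\alpha+1)}\}.\tag{2}$$

**Contributions.**

- We bound the error of the training optimum by the Rademacher complexity of a class of best-response values. This gives a dimension-free root-$n$ rate for affine losses, and for convex losses when $m=\infty$; see Proposition 2.1 and Theorem 2.2.
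- For arbitrary losses in $\mathcal L_\alpha$, we prove that the error is $\widetilde O(\sqrt{\kappa/n})$; see Lemma 3.1 and Theorem 3.2.
- We prove a matching lower bound, up to logarithms, for every $n$, $m$ and $\alpha$ and for every estimator. Thus the $\varepsilon^{-2}$ law for finite label sets fails for vector labels, even when the losses are smooth; see Theorem 3.3 and Corollary 3.4.

**Related work. Subsampling dense constraint problems.** Goldreich, Goldwasser and Ron (1998) showed that dense Max-Cut can be estimated from a sample of constant size. Alon et al. (2003) obtained $O(\varepsilon^{-4}\log(1/\varepsilon))$ for Boolean constraints, and Rudelson and Vershynin (2007) removed the logarithm for pairwise constraints. Bei and Wu (2026) prove the optimal bound $\Theta(\varepsilon^{-2})$ for fixed arity and alphabet; see also Bender and Krauthgamer (2026) for Max-Cut. Bernasconi et al. (2026) obtain polynomial dependence on the arity and polylogarithmic dependence on the alphabet size.

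**Vector-valued programs.** The closest result is the subsampling theorem of Barak et al. (2011, Section 4.1) for *basic semidefinite programs*, whose payoffs are Lipschitz functions of inner products. They reduce the dimension and discretize, which gives an unspecified polynomial. Davison and Austern (2023) obtain convergence rates for network embeddings under regularity assumptions on the generating graphon. We make no such assumption, and we know of no earlier lower bound above $\varepsilon^{-2}$ for (1).

**Sketches and local certificates.** The upper bound uses median-of-means norm sketches in the manner of Alon, Matias and Szegedy (1999). Theorem 2.2 writes a norm as an average of Gaussian projections inside a supremum, a classical device that Mohammadigohari and Mücke (2026) apply to representation selection. The lower bound combines three known ideas: the Merlin–Arthur protocol for indexing (Aaronson and Wigderson, 2009; Chakrabarti, Cormode and McGregor, 2009), nested codes with local checks (Kumar and Mon, 2024; Cohen and Yankovitz, 2024), and random encodings that detect additive tampering (Cramer et al., 2008). We prove the versions we need.

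**Notation.** The symbols $c$, $C$ and $\lesssim$ involve universal constants only, and a tilde hides logarithmic factors. Vector norms are Euclidean, $e_p$ denotes a standard basis vector, and the $\sigma_i$ are independent uniform signs. For a class $\mathcal F$ and points $S=(x_1,\dots,x_n)$, put

$$\mathfrak R_S(\mathcal F)=\frac1n\,\mathbb E\sup_{F\in\mathcal F}\Bigl|\sum_i\sigma_iF(x_i)\Bigr|.$$

## 2 Best Responses and the Root-$n$ Baseline

We first replace the class of embeddings by a much smaller class of scalar functions.

For a distribution $\mu$, weights $w\colon\mathcal X\to[0,1]$ and an embedding $z$, define the *best-response value*

$$
F_{w,z}(x)=\min_{u\in S^{m-1}}\sum_y\mu(y)\,w_y\,\ell_{xy}(\langle u,z_y\rangle).
$$

Let $\mathcal F_\mu$ be the class of these functions as $w$ and $z$ vary.

**Proposition 2.1 (Best-response reduction).** For losses in $\mathcal L_1$ and every $\nu$,

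$$
\mathbb E|V_m(\nu_n)-V_m(\nu)|\le12\sup_{\mu,S}\mathfrak R_S(\mathcal F_\mu).
$$

The proof in Appendix A.1 is a standard envelope argument followed by symmetrization. For affine losses the best response has a closed form, which gives the following baseline.

**Theorem 2.2 (Affine and convex losses).** Suppose the losses lie in $\mathcal L_1$. If they are affine, or if they are convex and $m=\infty$, then

$$\mathbb E|V_m(\nu_n)-V_m(\nu)|\lesssim n^{-1/2}.$$

The proof is in Appendix A.2.

**Scope of the baseline.** Every function on $\{-1,1\}$ is affine, so $m=1$ gives the known rate for Max-Cut. The convex case covers logistic, hinge and squared losses on the entries of a correlation matrix. It does not cover a term such as $\log(1+\|z_x-z_y\|^2)$, which is concave in the inner product.

## 3 Nonconvex Losses and Effective Dimension

**From embeddings to short descriptions.** A best-response value is determined to accuracy $\varepsilon$ by the vectors of about $\varepsilon^{-2}$ random points. Beyond their first $\kappa$ principal directions, these vectors affect the loss only through its first derivative. The remaining directions therefore enter through Euclidean norms, which can be sketched.

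**Lemma 3.1 (Entropy of best responses).** Suppose the losses lie in $\mathcal L_\alpha$ and $\sqrt{\kappa/n}\le\varepsilon\le1$. On any $n\ge2$ points, $\mathcal F_\mu$ has a sup-norm cover of radius $C\varepsilon$ whose cardinality has logarithm at most $C\kappa\varepsilon^{-2}\log^3n$.

**Theorem 3.2 (Uniform upper bound).** For losses in $\mathcal L_\alpha$, every $\nu$ and every $n\ge2$,

$$
\mathbb E|V_m(\nu_n)-V_m(\nu)|\lesssim\sqrt{\frac\kappa n}\,\log^{5/2}n.
$$

Both statements are proved in Appendix A.3.

**Optimality of the effective dimension.** The next result applies even to estimators that know $\mathcal X$ and all the losses.

**Theorem 3.3 (Matching lower bound).** For every $n\ge2$, $m\in\mathbb N\cup\{\infty\}$ and $\alpha\in[1,2]$, there are a finite set $\mathcal X$ and losses in $\mathcal L_\alpha$ such that every estimator $\widehat V$ based on $n$ independent draws satisfies

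$$
\sup_\nu\ \mathbb E|\widehat V-V_m(\nu)|\ge\frac{c}{\log^Cn}\sqrt{\frac\kappa n}.
$$

The construction stores $t\approx n/\kappa$ words of about $\kappa$ bits each. An example names a word and claims the value of a parity of its bits. The example's vector holds a copy of the word and a certificate for the claim.

Linear losses force all copies of a word to be close, with strength $t^{-1/2}$. Nonconvex losses check the certificate. They must resolve coordinates of size $\kappa^{-1/2}$, so their strength can be as large as $\kappa^{-\alpha/2}$. The checks are strong enough precisely when $\kappa^{\alpha+1}\le n$, which explains (2). The proof is in Appendices A.4 and A.5.

**Corollary 3.4 (Sample complexity).** The number of examples needed to estimate $V_m(\nu)$ with expected error $\varepsilon$, in the worst case over losses in $\mathcal L_\alpha$, is

$$\widetilde\Theta\bigl(\varepsilon^{-2}\min\{m,\varepsilon^{-2/\alpha}\}\bigr).$$

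For $\alpha=1$, the same holds when each point carries a fixed number of vectors in the unit ball, their Gram matrix is confined to a prescribed compact set, and each loss is Lipschitz in all inner products between the two points' vectors.

In particular, the subsampling exponent for dense basic semidefinite programs of this form, under independent sampling, is four. See Appendix A.6.

## 4 Limitations and Conclusion

The optimal training loss of a free embedding estimates the optimal population loss at a polynomial rate, whatever the dimension. Additional dimensions increase the worst-case error only until $m$ reaches $n^{1/(\alpha+1)}$. In unrestricted dimension, convex, smooth and Lipschitz losses have the three distinct rates $n^{-1/2}$, $n^{-1/3}$ and $n^{-1/4}$.

The bounds match only up to logarithms, and the logarithmic power in Theorem 3.3 is large. The hard losses are designed for the purpose, so a particular objective may behave better. The results concern global optima and say nothing about computing them. The exponent for $\alpha>2$ remains open, because the directions beyond the first $\kappa$ can then no longer be treated as linear.

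## A Proofs and Proof Tools for the Main Results

Besides symmetrization and elementary concentration, we use three standard facts (see Ledoux and Talagrand, 1991).

- **Contraction.** If the $f_i$ are $\lambda$-Lipschitz, then $\mathbb E\sup_v\sum_i\sigma_if_i(v_i)\le\lambda\,\mathbb E\sup_v\sum_i\sigma_iv_i$. If also $f_i(0)=0$, the same holds with absolute values and a factor $2$.
- **Dudley's bound.** If a class contains $0$, is bounded by $2$, and has sup-norm covering numbers $N(\rho)$ on $S$, then $\mathfrak R_S\lesssim\delta+n^{-1/2}\int_\delta^2\sqrt{\log(2N(\rho))}\,d\rho$ for $0<\delta\le2$.
- **Sign matrices.** A $t\times N$ matrix of independent signs with $N\le t$ has expected operator norm $O(\sqrt t)$.

### A.1 Proof of Proposition 2.1

Put $\nu_\tau=(1-\tau)\nu+\tau\nu_n$. The function $\tau\mapsto V_m(\nu_\tau)$ is a minimum of uniformly Lipschitz functions, so it is Lipschitz. Let $\tau\in(0,1)$ be a point of differentiability and let $z$ minimize $R(\nu_\tau,\cdot)$. The function $\tau'\mapsto R(\nu_{\tau'},z)$ touches $V_m(\nu_{\tau'})$ from above at $\tau$. Hence

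$$
\frac{d}{d\tau}V_m(\nu_\tau)=2\sum_x(\nu_n-\nu)(x)\,G_x(z_x),
\qquad
G_x(u)=\sum_y\nu_\tau(y)\ell_{xy}(\langle u,z_y\rangle).
$$

Since $\ell_{xx}=0$, the risk depends on $z_x$ only through $2\nu_\tau(x)G_x(z_x)$. Thus $G_x(z_x)=\min_uG_x(u)$ on the support of $\nu$. Integrating over $\tau$ gives

$$|V_m(\nu_n)-V_m(\nu)|\le2\sup_{F\in\mathcal G}|(\nu_n-\nu)F|,$$

where $\mathcal G$ consists of the best-response values of all embeddings against nonnegative measures dominated by $\nu+\nu_n$.

Let $\nu_n'$ be the empirical measure of an independent sample. The class $\mathcal G$ does not depend on this sample, so by Jensen's inequality, replacing $\nu F$ by $\nu_n'F$ can only increase the expected supremum. Moreover, $\mathcal G\subseteq3\mathcal F_\mu$ for $\mu=(\nu+\nu_n+\nu_n')/3$. This measure is unchanged when corresponding points of the two samples are swapped. Random swaps therefore bound the expectation by $2\cdot3\cdot2\sup_{\mu,S}\mathfrak R_S(\mathcal F_\mu)$. ∎

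### A.2 Proof of Theorem 2.2

*Affine losses.* Write $\ell_{xy}(v)=U_{xy}+W_{xy}v$, with $|U_{xy}|,|W_{xy}|\le1$. For a standard Gaussian vector $g$, put $\zeta_g(y)=w_y\langle g,z_y\rangle$. With inner products in $L^2(\mu)$,

$$
F_{w,z}(x)=\langle U_x,w\rangle_\mu-\Bigl\|\sum_y\mu(y)w_yW_{xy}z_y\Bigr\|
=\langle U_x,w\rangle_\mu-\sqrt{\pi/2}\;\mathbb E_g|\langle W_x,\zeta_g\rangle_\mu|.
$$

The first term has Rademacher complexity at most $n^{-1/2}$. Since $\mathbb E_g\|\zeta_g\|_\mu\le1$, the complexity of the second is at most $\sqrt{\pi/2}$ times that of $\{x\mapsto|\langle W_x,\zeta\rangle_\mu|:\|\zeta\|_\mu\le1\}$. By contraction, the latter is at most $2n^{-1/2}$. Proposition 2.1 applies.

*Convex losses.* Restrict $\mathcal X$ to the support of $\nu$. For $m=\infty$, problem (1) minimizes a separable convex function over the convex set of correlation matrices. Let $K_{xy}=\langle z^*_x,z^*_y\rangle$ be a minimizer. The optimality condition provides subgradients $W_{xy}\in\partial\ell_{xy}(K_{xy})$ such that $K$ is also optimal for the affine minorants

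$$\underline\ell_{xy}(v)=\ell_{xy}(K_{xy})+W_{xy}(v-K_{xy})\in3\mathcal L_1.$$

Their optimal risk $\underline V$ satisfies $\underline V(\nu)=V_\infty(\nu)$ and $\underline V(\nu_n)\le V_\infty(\nu_n)\le R(\nu_n,z^*)$. The left side is within $O(n^{-1/2})$ of $V_\infty(\nu)$ in mean by the affine case. So is the right side, which has expectation $(1-1/n)V_\infty(\nu)$ and bounded differences $O(1/n)$. ∎

### A.3 Proofs of Lemma 3.1 and Theorem 3.2

We may assume that $m$ is finite. Fix $x_1,\dots,x_n$, and note that $\varepsilon\ge n^{-1/2}$.

*Sampling.* Draw $y_1,\dots,y_t$ independently from $\mu$, where $t=\lceil\varepsilon^{-2}\log(8n)\rceil$. For fixed $(w,z)$, abbreviate $w_s=w_{y_s}$, $z_s=z_{y_s}$ and $\ell_{is}=\ell_{x_iy_s}$, and put

$$
\widehat G_i(u)=\frac1t\sum_sw_s\ell_{is}(\langle u,z_s\rangle),
\qquad
\widehat F_i=\min_u\widehat G_i(u).
$$

Symmetrization and contraction give $\mathbb E\sup_u|\widehat G_i(u)-\mathbb E\widehat G_i(u)|\lesssim t^{-1/2}$. By bounded differences and a union bound, $\max_i|\widehat F_i-F_{w,z}(x_i)|\lesssim\varepsilon$ with probability at least $1/2$.

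Given a $C\varepsilon$-separated subset of $\mathcal F_\mu$, some choice of $(y_s)$ therefore works for half of its members. Fix this choice. It suffices to encode $(\widehat F_i)_{i\le n}$ to accuracy $O(\varepsilon)$ with $O(\kappa\varepsilon^{-2}\log^3n)$ bits. For $C$ large, separated members then have distinct codes, and a maximal separated set is a cover. The decoder knows the losses $\ell_{is}$.

*Principal directions.* Let $k=\min\{m,\lceil n^{1/(\alpha+1)}\rceil\}\le2\kappa$. Rotations of $z$ do not change $\widehat F_i$, so assume that $t^{-1}\sum_sz_sz_s^\top$ is diagonal with decreasing entries. Split vectors as $u=(u',u'')\in\mathbb R^k\times\mathbb R^{m-k}$. Record $\varepsilon$-approximations $\widetilde w_s\in[0,1]$ of $w_s$ and $\widetilde z_s$ of $z_s'$, with $\|\widetilde z_s\|\le1$. This takes $O(tk\log n)$ bits, and it suffices if $k=m$.

If $k<m$, then $\kappa=n^{1/(\alpha+1)}\le k$, so $k^{-\alpha/2}\le\sqrt{\kappa/n}\le\varepsilon$. The diagonal matrix has trace one, so for $\|u''\|\le1$,

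$$
\frac1t\sum_s|\langle u'',z_s''\rangle|^\alpha
\le\Bigl(\frac1t\sum_s\langle u'',z_s''\rangle^2\Bigr)^{\alpha/2}
\le k^{-\alpha/2}\le\varepsilon.
\tag{3}
$$

For $\alpha=1$ we may thus discard the $z_s''$, and the encoding is complete.

For $\alpha>1$, let $\mathcal N$ be an $\varepsilon$-net, of size at most $(3/\varepsilon)^{k+1}$, of the hemisphere $\{(u',\rho):\|u'\|^2+\rho^2=1,\ \rho\ge0\}$. Expand each loss to first order around $\langle u',\widetilde z_s\rangle$, bound the remainder by (3), and minimize over the direction of $u''$. This gives

$$
\widehat F_i=\min_{(u',\rho)\in\mathcal N}
\Bigl[\frac1t\sum_s\widetilde w_s\ell_{is}(\langle u',\widetilde z_s\rangle)-\rho\|v_\gamma\|\Bigr]+O(\varepsilon),
\qquad
v_\gamma=\frac1t\sum_s\gamma_sz_s'',
$$

where $\gamma_s=\widetilde w_s\ell_{is}'(\langle u',\widetilde z_s\rangle)\in[-1,1]$. The decoder knows these coefficient vectors $\gamma$, and there are $\exp(O(k\log n))$ of them. It remains to encode all the norms $\|v_\gamma\|$.

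*Sketching the norms.* Let $\lambda\in[\varepsilon,1]$ be a power of $1/2$, and put $b=\lambda^{-2}$. One *trial* draws a standard Gaussian vector $g$ and $2b$ independent uniform indices $s$, and records the pairs $(s,\langle g,z_s''\rangle)$. Let $v^1$ and $v^2$ be the averages of $\gamma_sz_s''$ over the first and the last $b$ indices. For every $\gamma$, the record determines $Y=\langle g,v^1\rangle\langle g,v^2\rangle$, and

$$
\mathbb EY=\|v_\gamma\|^2,
\qquad
\mathbb EY^2\le3\,\mathbb E\|v^1\|^2\,\mathbb E\|v^2\|^2\le3(\|v_\gamma\|^2+\lambda^2)^2.
$$

By Chebyshev's inequality, the average of $\lceil\lambda^2/\varepsilon^2\rceil$ trials errs by more than $4(\|v_\gamma\|^2+\lambda^2)\varepsilon/\lambda$ with probability at most $3/16$. With probability at least $3/4$, the median of $O(k\log n)$ such averages meets this bound for all $\gamma$ and $\lambda$ simultaneously.

Over all scales, the number of recorded pairs is $N_0=O(k\varepsilon^{-2}\log^2n)$. With probability at least $3/4$, all recorded projections have magnitude at most $2\sqrt{N_0}$. Fix an outcome with both properties. Rounding to $O(\log n)$ bits per pair changes each $Y$ by at most $\varepsilon^2$. The resulting medians $E_{\gamma,\lambda}$ satisfy

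$$
|E_{\gamma,\lambda}-r^2|\le5(r^2+\lambda^2)\varepsilon/\lambda\quad\text{for all }\lambda
\tag{4}
$$

at $r=\|v_\gamma\|$. The decoder outputs any $r\in[0,1]$ satisfying (4). If $r>r'$ both satisfy it and $r>\varepsilon$, take $\lambda\in[r,2r)$. Then $r^2-r'^2\le20\lambda\varepsilon\le40r\varepsilon$, so $r-r'\le40\varepsilon$. This proves Lemma 3.1.

Dudley's bound, with $\delta$ of order $\sqrt{\kappa/n}$, now gives $\mathfrak R_S(\mathcal F_\mu)\lesssim\sqrt{\kappa/n}\log^{5/2}n$. Theorem 3.2 follows from Proposition 2.1. ∎

### A.4 Three tools for the lower bound

The first tool certifies a parity of a stored word through tests that read at most three bits.

**Lemma A.1 (Local certificates).** Let $L$ be a sufficiently large integer, and let $B=4L^3$, $1\le H\le L$ and $h=2^HB$. There exist:

- a set $\mathcal P$ of $T$ *positions*, with $h\le T\le2Bh$, and disjoint subsets $\mathcal P_0,\mathcal P_1\subseteq\mathcal P$;
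- a family $\mathcal Q$ of *tests*, which are nonempty sets of at most three positions, with each position in at most $2B$ tests;
- a set $J$ with $|J|\ge h/(3B)$, and an *active* family $\mathcal Q_\theta\subseteq\mathcal Q$ for each query $\theta=(j,\xi)\in\Theta:=J\times\mathbb F_2^{B/4}$.

These objects have two properties.

1. For each $M\in(\mathbb F_2^{B/4})^J$ there are strings $\pi^\theta\in\mathbb F_2^{\mathcal P}$, $\theta\in\Theta$, that all agree on $\mathcal P_0$. The string $\pi^\theta$ has even parity on every test in $\mathcal Q_\theta$ and equals $\xi\cdot M_j$ throughout $\mathcal P_1$.
2. For each $\theta$, every $\eta\in\mathbb F_2^{\mathcal P}$ has at least $T/(4B^2)$ *defects*. A defect is a test in $\mathcal Q_\theta$ with odd parity, a one in $\mathcal P_0$, or a zero in $\mathcal P_1$.

*Proof. Checks.* For each $b=2^iB$ with $1\le i\le H$, draw $b/(2L)$ subsets of $\{1,\dots,b\}$, called checks, including each element independently with probability $B/b$. A string of weight at least $b/(4B)$ has odd parity on a given check with probability at least $(1-e^{-1/2})/2>0.19$. It is therefore odd on at least a tenth of the checks, except with probability $e^{-cb/L}$.

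There are at most $(eB)^{b/B}$ strings of weight below $b/B$, and $\log(eB)/B=o(1/L)$. Also, except with probability $2be^{-cB}$, every check has at most $2B$ elements and every element lies in at most $B$ checks. Since $b\le2^LB$, we can fix checks with these size bounds such that

$$
\text{every string of weight in }\bigl[\tfrac b{4B},\tfrac bB\bigr)\text{ is odd on at least }\tfrac b{20L}\text{ checks.}
\tag{5}
$$

*The code.* Consider the words in $\mathbb F_2^h$ all of whose aligned blocks of length $2^iB$, $1\le i\le H$, are even on the checks of that length. They form a linear code of codimension at most $Hh/(2L)\le h/2$. Hence there is a set $I$ of at least $h/2$ coordinates on which codewords take all possible values. At least a third of the aligned blocks of length $B$ contain $B/4$ or more elements of $I$. Let $J$ index these blocks, and choose a set $I_j$ of $B/4$ such elements in block $j$.

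*Positions and tests.* Take a complete binary tree of depth $H$. Each node at depth $i$ has a register of $h/2^i$ positions, and the root register is $\mathcal P_0$. Let $j_1,\dots,j_H$ be the successive choices of halves that lead to block $j$. There are three kinds of tests.

- Each position of a register at depth $i\ge1$ forms a test with the corresponding position in either half of the parent's register. The test for half $j_i$ is active.
- For each non-leaf register and each check $\{p_1,\dots,p_w\}$ of its length, add new positions $o_0,\dots,o_w$. The tests $\{o_0\}$, $\{o_{l-1},p_l,o_l\}$ for $l\le w$, and $\{o_w\}$ are always active.
- For each leaf register $(p_1,\dots,p_B)$, add new positions $o_0,\dots,o_B$, and put $o_B$ in $\mathcal P_1$. Extend $\xi$ from $I_j$ to the whole block by zeros. The test $\{o_0\}$ is active, as is $\{o_{l-1},p_l,o_l\}$ if $\xi_l=1$ and $\{o_{l-1},o_l\}$ if $\xi_l=0$.

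Each position lies in at most $B+5$ tests, and

$$T\le(H+1)h+\frac{Hh}{2L}(2B+1)+2h\le2Bh.$$

For property 1, choose a codeword equal to $M_j$ on each $I_j$. Fill every register at depth $i$ with its aligned block of length $h/2^i$ that contains block $j$. Fill the added positions with partial sums.

For property 2, assign each defect to its node, with tests of the first kind going to the child. Let node $v$ have $D_v$ defects and register length $b_v$. Along a uniformly random root-to-leaf path, $\sum_vD_v/b_v$ has mean equal to the total number of defects divided by $h$. If this total is below $h/(2B)$, some path has $D_v<b_v/(2B)$ at every node.

We claim that every register on this path has weight at least $b_v/B$. The leaf has no defects, so $\eta_{o_B}=1$ and its register is nonzero. If the claim holds for a child, the tests of the first kind show that its parent $v$ has weight at least $b_v/(4B)$. If that weight were below $b_v/B$, then (5) would give $b_v/(20L)\ge b_v/(2B)$ odd checks. Each odd check forces a defect among its own tests, which contradicts the bound on $D_v$.

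Thus the root register contains at least $h/B$ ones. These are defects, again a contradiction. The total is therefore at least $h/(2B)\ge T/(4B^2)$. ∎

The second tool uses linear losses to keep an embedding near a linear image of prescribed features.

**Lemma A.2 (Anchors).** Let $x$ be a random point with a feature $\psi(x)\in\mathbb R^D$ satisfying $\mathbb E\psi\psi^\top=I/D$. Let $a$ be independent of $x$ and uniform on $\{\pm1\}^D$. For unit vectors $z_x$ and $z_a$, put

$$
\mathcal A=\sqrt D\;\mathbb E\,\langle a,\psi(x)\rangle\langle z_a,z_x\rangle,
\qquad
A=D\,\mathbb E\,z_x\psi(x)^\top.
$$

Then $\mathbb E\|z_x-A\psi(x)\|^2\le2(1-\mathcal A)$. For given $(z_x)$, some choice of $(z_a)$ gives $\mathcal A=\mathbb E\|Aa\|/\sqrt D$.

*Proof.* We have $\mathcal A=\mathbb E\langle z_a,Aa\rangle/\sqrt D$. This proves the last claim and shows that $\mathcal A\le\|A\|_F/\sqrt D$. Expanding the square gives $\mathbb E\|z_x-A\psi(x)\|^2=1-\|A\|_F^2/D$. Finally, $1-u^2\le2(1-u)$ for every $u$. ∎

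The third tool shows that inner products of short vectors cannot hit many random targets.

**Lemma A.3 (Random targets).** Let $\Gamma_{ri}$, for $r\le t$ and $i\le N\le t$, be independent random finite subsets of $\mathbb R$. Suppose that $\mathbb P(\operatorname{dist}(v,\Gamma_{ri})\le2\delta)\le p_0$ for all $v,r,i$. Then

$$
\mathbb E\sup\#\{(r,i):\operatorname{dist}(\langle d_r,\Delta_i\rangle,\Gamma_{ri})\le\delta\}
\le p_0tN+C\sqrt t\,K/\delta,
$$

where the supremum is over vectors of any dimension with $(\sum_r\|d_r\|^2)(\sum_i\|\Delta_i\|^2)\le K^2$.

*Proof.* Let $f_{ri}(v)$ be $2-\operatorname{dist}(v,\Gamma_{ri})/\delta$, clipped to $[0,1]$. It dominates the indicator being counted, is $\delta^{-1}$-Lipschitz, and has mean at most $p_0$ at each $v$. By symmetrization and contraction, the expectation is at most

$$
p_0tN+\frac2\delta\,\mathbb E\sup\sum_{r,i}\sigma_{ri}\langle d_r,\Delta_i\rangle
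\le p_0tN+\frac{2K}\delta\,\mathbb E\|(\sigma_{ri})\|_{\rm op}.\qquad∎
$$

### A.5 Proof of Theorem 3.3

Put $L=\lceil\log_2n\rceil$ and $B=4L^3$.

*Small effective dimension.* Take two points with masses $p$ and $1-p$, and the constant loss $1$ between them. Then $V_m=2p(1-p)$. Comparing $p=1/4$ with $p=1/4+c/\sqrt n$ gives the usual two-point lower bound of order $n^{-1/2}$. This suffices if $n$ is bounded or $\kappa<10B^{29}$. Assume from now on that $n$ is large and $\kappa\ge10B^{29}$.

*Parameters.* Apply Lemma A.1 with the largest $H$ such that $5Bh\le\kappa$. Then $h>\kappa/(10B)$ and $1\le H\le L$. Set

$$
t=\lceil30B^2n/\kappa\rceil,\qquad
\beta=B^{-4},\qquad
\varrho=B^{-7},\qquad
\omega=\beta\varrho^2/\sqrt T.
$$

Since $\kappa^{\alpha+1}\le n$, these choices give

$$
2T+1\le\kappa,\qquad T\ge\varrho^{-4},\qquad t\ge T^\alpha,\qquad t|J|\ge n.
\tag{6}
$$

For $r\le t$ and $p\in\mathcal P$, draw independent *masks* $\chi_{rp}$. They are uniform on $[0,\varrho/\sqrt T]$ for $p\in\mathcal P_0$, and on $[0,\varrho^2/\sqrt T]$ otherwise. A suitable realization is fixed below.

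*The population.* The set $\mathcal X$ consists of four groups, each of mass $1/4$. All masses and expectations below are conditional on the group.

- **Claims** are the triples $x=(r,\theta,s)$ with $r\le t$, $\theta=(j,\xi)\in\Theta$ and $s\in\{0,1\}$. The feature is $\psi(x)=e_r\in\mathbb R^t$, and $(r,\theta)$ is uniform.
- **Readers** have features in $\mathbb R^{\mathcal P}$. Each test $Q$ has one reader for each of the features $|Q|^{-1/2}\sum_{p\in Q}\pm e_p$, and these share mass $1/(4BT)$ equally. Let $y_Q$ be the one with all signs positive; it has mass at least $1/(32BT)$. Together the test readers contribute to $\mathbb E\psi\psi^\top$ a diagonal matrix with entries at most $1/(2T)$. Each position $p$ also has a reader $y_p$ with feature $e_p$. Its mass, at least $1/(2T)$, is chosen so that $\mathbb E\psi\psi^\top=I/T$. Taking traces shows that the masses sum to one.
- **Claim anchors** are uniform on $\{\pm1\}^t$.
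- **Reader anchors** are uniform on $\{\pm1\}^{\mathcal P}$.

Under $\nu_*$, the bit $s$ is uniform and independent of $(r,\theta)$. For a table $M=(M_{rj})$ with entries in $\mathbb F_2^{B/4}$, the distribution $\nu_M$ has $s=\xi\cdot M_{rj}$.

*The losses.* Between a claim and a claim anchor $a$, the loss is $v\mapsto-a_rv$. Between a reader $y$ and a reader anchor $a$, it is $v\mapsto-\sqrt{T/t}\,\langle a,\psi(y)\rangle v$.

A claim $(r,\theta,s)$ has the following *allowed sets* $\Lambda$:

$$
\begin{array}{ll}
\{0,\chi_{rp}\}&\text{with }y_p,\ p\notin\mathcal P_1,\\[2pt]
\{s\chi_{rp}\}&\text{with }y_p,\ p\in\mathcal P_1,\\[2pt]
\bigl\{|Q|^{-1/2}\sum_{p\in Q}\chi_{rp}\pi_p:\ \pi\in\{0,1\}^Q\text{ of even parity}\bigr\}&\text{with }y_Q,\ Q\in\mathcal Q_\theta.
\end{array}
$$

Fix a smooth $\phi\colon\mathbb R\to[0,1]$ with $\phi(0)=0$ and $\phi(v)=1$ for $|v|\ge1$. The loss of such a pair is $t^{-1/2}$ times the *penalty* $\prod_{u\in\Lambda}\phi((v-u)/\omega)$. All other pairs have zero loss and zero penalty.

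Since $|\Lambda|\le4$, the first two derivatives of a penalty are $O(\omega^{-1})$ and $O(\omega^{-2})$. Its derivative therefore has $(\alpha-1)$-Hölder constant $O(\omega^{-\alpha})$. By (6), $t^{-1/2}\omega^{-1}\le t^{-1/2}\omega^{-\alpha}\le B^{36}$. The linear losses have slope at most $\sqrt3$. Thus all losses lie in $\mathcal L_\alpha$ after division by $CB^{36}$, which we postpone to the end.

Let $\mathcal A_{\rm c}$ and $\mathcal A_{\rm r}$ be the quantities of Lemma A.2 for claims and for readers. Let $\Pi$ be the expected penalty of a random claim and a random reader. Then

$$
\mathcal E(\nu,z):=8\sqrt t\,R(\nu,z)+2=(1-\mathcal A_{\rm c})+(1-\mathcal A_{\rm r})+\Pi,
\tag{7}
$$

and all three terms are nonnegative.

*Consistent populations have $\min_z\mathcal E(\nu_M,z)\le3\varrho^4$.* Work in $\mathbb R^{2T+1}$, with orthonormal basis $(e_p)_{p\in\mathcal P},f_0,\dots,f_{T-1},f_*$. Embed each reader as its feature. Then $\|Aa\|=\sqrt T$ for every $a$, so suitable reader anchors give $\mathcal A_{\rm r}=1$.

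For each $r$, take the strings that Lemma A.1(1) provides for $(M_{rj})_{j\in J}$. For a claim $x$ in the support of $\nu_M$, with string $\pi$, put

$$
u_r=\sum_{p\in\mathcal P_0}\chi_{rp}\pi_pe_p,
\qquad
u_x'=\sum_{p\notin\mathcal P_0}\chi_{rp}\pi_pe_p.
$$

The first vector depends only on $r$. We have $\|u_r\|\le\varrho$ and $\|u'_x\|\le\varrho^2$. Define

$$
b_r=u_r+\sqrt{1-\varrho^4-\|u_r\|^2}\;f_{r\bmod T},
\qquad
z_x=b_r+u_x'+\sqrt{\varrho^4-\|u_x'\|^2}\;f_*.
$$

Each $z_x$ is a unit vector whose inner products with the readers lie in the allowed sets. Hence $\Pi=0$.

Every difference $z_x-b_r$ is orthogonal to all the $b_{r'}$. Suitable claim anchors therefore give $\mathcal A_{\rm c}\ge\mathbb E\sqrt Y$, where $Y=\|\sum_ra_rb_r\|^2/t$. Here $\mathbb EY=1-\varrho^4$. Since $|\langle b_r,b_{r'}\rangle|\le\varrho^2$ unless $r\equiv r'\pmod T$,

$$
\operatorname{Var}Y=\frac2{t^2}\sum_{r\ne r'}\langle b_r,b_{r'}\rangle^2\le2(\varrho^4+1/T)\le4\varrho^4.
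$$

The inequality $\sqrt y\ge1+\frac12(y-1)-\frac12(y-1)^2$, valid for $y\ge0$, gives $\mathcal A_{\rm c}\ge1-3\varrho^4$. This holds for every realization of the masks.

*For suitable masks, $\min_z\mathcal E(\nu_*,z)>4\varrho^4$.* Suppose that an embedding of any dimension has $\mathcal E(\nu_*,z)\le4\varrho^4$. By (7), $\Pi\le4\varrho^4$, and both mean squared residuals in Lemma A.2 are at most $8\varrho^4$.

The claims $(r,\theta,0)$ and $(r,\theta,1)$ have the same feature, so their vectors have mean squared distance at most $32\varrho^4$. We can therefore fix a query $\theta$ for which the vectors $d_r=z_{(r,\theta,1)}-z_{(r,\theta,0)}$ satisfy

$$
\sum_r\|d_r\|^2\le36t\varrho^4,
\tag{8}
$$

and for which the expected penalty given $\theta$ is at most $36\varrho^4$.

Put $\Delta_Q=\sqrt{|Q|}\,z_{y_Q}-\sum_{p\in Q}z_{y_p}$. The same combination of features vanishes, so $\Delta_Q$ equals this combination of the residuals $z_y-A\psi(y)$. The lower bounds on the readers' masses, and the bound $2B$ on the number of tests per position, give

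$$
\sum_{Q\in\mathcal Q}\|\Delta_Q\|^2\lesssim BT\varrho^4.
\tag{9}
$$

Call a pair $(r,y)$ *failed* if, for $s=0$ or $s=1$, the inner product $\langle z_{(r,\theta,s)},z_y\rangle$ is at distance at least $\omega$ from its allowed set. The penalty is then one. Hence $O(tT\varrho^4)$ pairs $(r,y_p)$ fail, and $O(BtT\varrho^4)$ pairs $(r,y_Q)$ fail.

If $(r,y_p)$ has not failed, there is $\eta_{rp}\in\{-1,0,1\}$, equal to $1$ for $p\in\mathcal P_1$, such that

$$
|\langle d_r,z_{y_p}\rangle-\eta_{rp}\chi_{rp}|\le2\omega.
\tag{10}
$$

Otherwise put $\eta_{rp}=0$. By Lemma A.1(2), the $t$ strings $\eta_r\bmod2$ have at least $tT/(4B^2)$ defects in total. Only $O(BtT\varrho^4)$ of these involve a failed pair. Every other defect is of one of two types.

**(a)** *A position $p\in\mathcal P_0$ with $\eta_{rp}\ne0$.* By (10), $\langle d_r,z_{y_p}\rangle$ is within $\beta\varrho/\sqrt T$ of the set $\{\pm\chi_{rp}\}$.

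**(b)** *An active test $Q$ with $\sum_{p\in Q}\eta_{rp}$ odd.* Since $(r,y_Q)$ has not failed, $\sqrt{|Q|}\langle d_r,z_{y_Q}\rangle$ is within $2\sqrt3\,\omega$ of $\sum_{p\in Q}\eta_p'\chi_{rp}$ for some $\eta'\in\{-1,0,1\}^Q$ with even sum. Subtracting (10) for each $p\in Q$ shows that $\langle d_r,\Delta_Q\rangle$ is within $10\omega$ of

$$
\Gamma_{rQ}=\Bigl\{\sum_{p\in Q}k_p\chi_{rp}:\ k\in\{-2,\dots,2\}^Q\setminus\{0\}\Bigr\}.
$$

Let $Z$ be the largest possible number of the near coincidences in (a) and (b). Here we count over all $r$, all $p\in\mathcal P_0$ and all $Q\in\mathcal Q$, and maximize over unit vectors $z_{y_p}$ and arbitrary vectors $d_r,\Delta_Q$ satisfying (8) and (9). The variable $Z$ depends only on the masks.

For type (a), apply Lemma A.3 with $\delta=\beta\varrho/\sqrt T$, $p_0=8\beta$ and $K=6\varrho^2\sqrt{tT}$. The resulting bound is $O(tT(\beta+\varrho/\beta))$.

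For type (b), each test meets fewer than $6B$ others. Split $\mathcal Q$ into $6B$ classes of pairwise disjoint tests, each class of size at most $T\le t$. Within a class, the sets $\Gamma_{rQ}$ are independent. Each has at most $124$ elements, and each element has density at most $\sqrt T/\varrho^2$. Apply Lemma A.3 to each class with $\delta=10\omega$, $p_0=O(\beta)$ and $K=O(\varrho^4\sqrt{BtT})$. Altogether,

$$
\mathbb EZ\lesssim tT\Bigl(\beta+\frac\varrho\beta+B\beta+\frac{B^{3/2}\varrho^2}\beta\Bigr)\lesssim\frac{tT}{B^3}.
$$

Fix masks with $Z\le\mathbb EZ$. The total number of defects is then $O(tT/B^3)$. For large $B$, this contradicts the lower bound $tT/(4B^2)$.

Dividing the losses by $CB^{36}$ and using (7), we conclude that for every table $M$,

$$
V_m(\nu_*)-V_m(\nu_M)\ge\Delta:=\frac{c\varrho^4}{B^{36}\sqrt t}\gtrsim B^{-65}\sqrt{\frac\kappa n}.
\tag{11}
$$

*Indistinguishability.* Compare $n$ draws from $\nu_*$ with $n$ draws from $\nu_M$ for a uniformly random table $M$. Apart from the bits $s$, the two samples have the same law. If the sampled vectors $\xi$ are linearly independent within each of the $N=t|J|$ cells $(r,j)$, then the bits are conditionally independent and uniform in both experiments. A union bound over cells and nonempty subsets of the sample bounds the probability of a dependence by

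$$
N\bigl((1+1/N)^n-1\bigr)2^{-B/4}\le2n\,2^{-L^3}\le\tfrac12,
$$

where we used $N\ge n$. The two experiments are thus within total variation distance $1/2$.

Consider the test that compares $\widehat V$ with $V_m(\nu_*)-\Delta/2$. It errs with probability at least $1/4$ in one of the two experiments. By (11), the expected error of $\widehat V$ is then at least $\Delta/8$ under $\nu_*$ or under some $\nu_M$. Since $B\lesssim\log^3n$, the theorem follows. ∎

### A.6 Proof of Corollary 3.4

We have $\sqrt{\kappa/n}=\min\{\sqrt{m/n},n^{-\alpha/(2\alpha+2)}\}$. Solving the bounds of Theorems 3.2 and 3.3 for $n$ gives the first claim.

Now let each point carry a matrix $Z_x\in\mathbb R^{m\times p}$, with $p$ fixed, and let the losses be 1-Lipschitz functions of $Z_x^\top Z_y$ in Frobenius norm. This model contains (1), so the lower bound persists. The proof of Proposition 2.1 is unchanged, with each best response taken over the point's own feasible set.

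In the sampling step of Appendix A.3, use the vector contraction inequality of Maurer (2016): for 1-Lipschitz $f_s$,

$$\mathbb E\sup_v\sum_s\sigma_sf_s(v_s)\le\sqrt2\,\mathbb E\sup_v\sum_{s,l}\sigma_{sl}v_{sl}.$$

The matrix $t^{-1}\sum_sZ_sZ_s^\top$ has trace at most $p$. Discarding all but its first $k$ principal directions therefore changes $\widehat G_i$ by at most $p/\sqrt k$. The feasible sets are rotation invariant and known to the decoder, so the encoding for $\alpha=1$ applies with constants depending on $p$. ∎
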